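\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\MV{\mathrm{MV}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}

\title{The Minimax Cost of Decision Variance\\ in Risk-Averse Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who pays the mean-variance of each round's reward is charged both for poor actions and for the randomness of its own decisions. Vakili, Boukouvalas and Zhao introduced this problem and stated that its minimax regret is linear in the horizon $T$. We show that this statement is incorrect and determine the true order. For $K$ actions with bounded rewards, the minimax regret is $\Theta(\min\{T,\,T^{3/4}+\sqrt{T\log K}\})$ under full information and $\Theta(\min\{T,\,T^{3/4}+\sqrt{KT\log(2+T/K)}\})$ under bandit feedback. The bounds hold for all $K$ and $T$, with constants that depend only on the risk tolerance. Relative to risk-neutral learning, decision variance thus has two effects. It adds a term $T^{3/4}$ that does not grow with the number of actions, and it raises the cost of bandit exploration by the square root of a logarithm.
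\end{abstract}

\noindent\textbf{Keywords:} Online Learning $\cdot$ Multi-Armed Bandit $\cdot$ Mean-Variance $\cdot$ Minimax Regret

\section{Introduction}

\subsection{Risk-Neutral Online Learning}

In stochastic online learning, a learner picks one of $K$ actions in each of $T$ rounds and collects a reward drawn from that action's unknown distribution. Under full information it then sees the rewards of all actions. Under bandit feedback it sees only the reward it collected.

A risk-neutral learner is judged by how far its expected total reward falls short of that of the best action. The minimax order of this regret is $\sqrt{T\log K}$ under full information \cite{CBL} and $\sqrt{KT}$ under bandit feedback \cite{AB,LS}, as long as these quantities are below $T$. This criterion depends only on the expected number of plays of each action. It does not register whether two runs of a policy make the same decisions.

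\subsection{Risk-Averse Online Learning and Main Results}

The mean-variance of a reward $X$ is $\MV(X)=\Var(X)-\lambda\E X$, where $\lambda\ge0$ is the risk tolerance. In the local risk model of Vakili, Boukouvalas and Zhao \cite{VBZ}, a policy pays $\sum_t\MV(X_{\pi_t,t})$, where $\pi_t$ is its action in round $t$. Since $\pi_t$ is random, the regret includes the variance of the mean reward of the chosen action. This is called the decision variance.

The main theorem of \cite{VBZ} asserts that every policy has regret at least $T/(4e)$ on some two-action instance, from a family with bounded moments, even under full information. In Section~\ref{sec:notlinear} we identify the gap in its proof and refute the assertion with a short argument. We then establish the minimax orders, which are the following, each capped at $T$.

\begin{center}
\begin{tabular}{lccc}
\hline
 & Risk-neutral & Stated in \cite{VBZ} & This paper\\
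\hline
Full information & $\sqrt{T\log K}$ & $T$ & $T^{3/4}+\sqrt{T\log K}$\\
Bandit & $\sqrt{KT}$ & $T$ & $T^{3/4}+\sqrt{KT\log(2+T/K)}$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:lower} gives the lower bounds. Theorems~\ref{thm:bandit} and~\ref{thm:full} match them up to constants with deterministic policies. In particular, bandit feedback gives the same minimax order as full information for up to about $\sqrt T/\log T$ actions.

Sublinear regret is possible because only variation between runs is penalized, while variation over time is free. Our policies divide a block of rounds among nearly optimal actions, in proportions that depend smoothly on the data, and play them roughly in increasing order of mean. A small change in the data then alters only a few rounds. The main difficulty is to do this with no loss in $K$, especially under bandit feedback, where exploration itself must be predictable.

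\subsection{Related Work}

Mean-variance bandits were studied in \cite{Sani,VZ} with risk measured by the empirical variance of the reward sequence. That criterion penalizes variation over time and leads to a different problem. The model used here, and the regret decomposition in Lemma~\ref{lem:decomp}, are from \cite{VBZ}. We know of no earlier sublinear worst-case bound for it.

The closest later work concerns the largest standard deviation $\mathcal S$ of the final play counts of a risk-neutral bandit policy with regret $\mathcal R$. Chen and Lu \cite{CL} proved that $\mathcal R\mathcal S=\Omega(T^{3/2})$ in the worst case for policies that learn. For fixed $K$ they obtained the order $T^{3/4}$, up to logarithms, for the sum of the two criteria. Our $T^{3/4}$ lower bound rests on the same tension between sensitivity and variance, applied to each round separately. Wang, Ye and Zhong \cite{WYZ} attained $\mathcal R\mathcal S=O(T^{3/2}\log K)$. They represent a policy with monotone indices as an offline selection from a table, a device that we also use in Appendix~B. Stable counts do not imply stable decisions, however. Tossing a coin in every round gives $\mathcal S=O(\sqrt T)$ and linear decision variance.

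Replicable algorithms \cite{ILPS} make two runs agree by sharing a random seed, often a random threshold. See \cite{Esf,Kom,DB} for bandits. In our problem there is no shared seed, and internal randomness is itself penalized. Proposition~\ref{prop:two} can be read as the random threshold method with the round number in place of the seed.

Choice rules on trees with a separate scale at each level have been used to control movement costs \cite{KLM,CLee}, and our nested soft minimum is of this kind. The dyadic coupling in Lemma~\ref{lem:schedule} is standard in optimal transport \cite{WB}.

\section{Problem Formulation and Preliminaries}

There are $K\ge2$ actions. The rewards $X_{k,t}$ are independent over $k$ and $t$, and $X_{k,t}$ has an unknown distribution $f_k$ with mean $\mu_k$ and mean-variance $\MV_k$. Except in Section~\ref{sec:notlinear}, all rewards lie in $[0,1]$. Write $\F=(f_1,\dots,f_K)$, $\MV_*=\min_k\MV_k$ and $\Gamma_k=\MV_k-\MV_*$. A policy chooses $\pi_t$ from past observations, possibly at random. Its regret is
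\[
R_\pi(T)=\sum_{t=1}^T\bigl(\MV(X_{\pi_t,t})-\MV_*\bigr),
\]
where means and variances are taken over all sources of randomness.

Throughout, $\lambda\ge0$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and may change from line to line. We write $\|Z\|_p=(\E|Z|^p)^{1/p}$ for a random variable and $|v|_\infty$ for the maximum norm of a vector.

\paragraph{Concentration Inequalities}
We use Hoeffding's maximal inequality, the Marcinkiewicz--Zygmund inequality and Talagrand's convex concentration inequality in the following forms (see \cite{Hoe,BLM}).

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_n$ be independent and let $S_m=\sum_{i\le m}(Z_i-\E Z_i)$.
\begin{enumerate}
\item[(i)] If all $Z_i\in[0,1]$, then $\Pr[\max_{m\le n}|S_m|\ge z]\le2e^{-2z^2/n}$.
\item[(ii)] For $p\ge2$, $\|S_n\|_p^2\le C_p\sum_i\|Z_i-\E Z_i\|_p^2$.
\item[(iii)] If all $Z_i\in[0,1]$ and $f$ is concave and $a$-Lipschitz in the Euclidean norm, then $\|f(Z)-\E f(Z)\|_p\le C_pa$ for $p\ge1$.
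\end{enumerate}
\end{lemma}

\section{Lower Bounds}

\subsection{The Decomposition of the Regret}

\begin{lemma}[\cite{VBZ}]\label{lem:decomp}
For every policy, $R_\pi(T)=\sum_{t=1}^T\bigl(\E\Gamma_{\pi_t}+\Var(\mu_{\pi_t})\bigr)$.
\end{lemma}
\begin{proof}
Given $\pi_t=k$, the reward has law $f_k$. Apply the law of total variance.
\end{proof}

\subsection{The Worst-case Regret Is Not Linear}\label{sec:notlinear}

The proof of Theorem~1 in \cite{VBZ} uses two instances, each with one Gaussian and one Bernoulli action. It reverses the decisions of $\pi$ on a set $S_0$ of rounds, chosen so that the new policy errs with probability at most $1/2$ in every round. It then applies a two-point testing bound to the new policy. But $S_0$ is chosen for one of the two instances, and the testing bound may hold only at the other.

The gap cannot be repaired. Those instances have uniformly bounded fourth moments, so the following proposition applies to them. (Some bound on the scale of the rewards is needed for the question to be meaningful, since otherwise the first round alone can cost arbitrarily much.)

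\begin{proposition}\label{prop:two}
For $K=2$, there is a full information policy with $R_\pi(T)\le C_{b,\lambda}T^{3/4}$ for all $T$ and all real-valued reward distributions with fourth moments at most $b$.
\end{proposition}
\begin{proof}
Let $G=\MV_1-\MV_2$ and let $G_n$ be its plug-in estimate after $n$ rounds, so that $\E|G_n-G|=O(n^{-1/2})$. Play action 1 in round 1. For $n=1,2,4,\dots$ and $1\le i\le n$, play action 1 in round $n+i$ if and only if $G_n\le\eps i/n$, where $\eps=n^{-1/4}$.

The gap of the action played is at most $\eps+|G_n-G|$. Now consider the deterministic sequence of actions obtained by using $G$ in place of $G_n$. The policy departs from it in at most $1+n|G_n-G|/\eps$ rounds of the block. A variance is at most the mean squared distance from any constant, so by Lemma~\ref{lem:decomp} the block costs at most
\[
n\bigl(\eps+\E|G_n-G|\bigr)+(\mu_1-\mu_2)^2\bigl(1+n\E|G_n-G|/\eps\bigr)=O(n^{3/4}).
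\]
Summing over the blocks finishes the proof.
\end{proof}

\subsection{Worst-case Regret}

Define
\[
r_{\rm F}(K,T)=\min\bigl\{T,\;T^{3/4}+\sqrt{T\log K}\bigr\},\qquad
r_{\rm B}(K,T)=\min\bigl\{T,\;T^{3/4}+\sqrt{KT\log(2+T/K)}\bigr\}.
\]

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $T\ge1$. Every full information policy has $\sup_\F R_\pi(T)\ge c\,r_{\rm F}(K,T)$. Every bandit policy has $\sup_\F R_\pi(T)\ge c\,r_{\rm B}(K,T)$.
\end{theorem}

\begin{proof}
Let $\Delta=1/(100(1+\lambda))$. For $a\in\{0,\Delta\}$ and $|\theta|\le1/100$, put $z=\theta+\lambda a+a^2$. Let $f_{a,\theta}$ give the points $0,\frac12,1$ the probabilities
\[
\tfrac13+2z-a,\qquad\tfrac13-4z,\qquad\tfrac13+2z+a.
\]
This law has mean $\frac12+a$ and mean-variance $\frac16-\frac\lambda2+\theta$. All three probabilities exceed $\frac14$. Hence the Fisher information in $\theta$ is at most $96$, and
$\mathrm{KL}(f_{a,\theta},f_{a,\theta'})\le\chi^2(f_{a,\theta},f_{a,\theta'})\le96(\theta-\theta')^2$.
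Let $R=\sup_\F R_\pi(T)$. We prove three bounds, which together give the theorem.

\emph{The term $T^{3/4}$, under either feedback.}
Give action 1 the law $f_{\Delta,\theta}$ and all other actions the law $f_{0,0}$. Let $q_t(\theta)=\Pr[\pi_t=1]$, which is a polynomial in $\theta$. The decision variance in round $t$ is $\Delta^2q_t(1-q_t)$. The Cram\'er--Rao inequality gives $|q_t'|\le\sqrt{96Tq_t(1-q_t)}$.

Put $\gamma=T^{-1/4}/100$. We may assume $R\le\gamma T/16$. By Lemma~\ref{lem:decomp} at $\theta=\pm\gamma$, at least $T/2$ rounds then satisfy both $q_t(-\gamma)\ge\frac34$ and $q_t(\gamma)\le\frac14$. For each such round,
\[
\int_{-\gamma}^{\gamma}q_t(1-q_t)\,d\theta
\ge\int_{-\gamma}^{\gamma}\frac{|q_t'|\sqrt{q_t(1-q_t)}}{\sqrt{96T}}\,d\theta
\ge\int_{1/4}^{3/4}\frac{\sqrt{q(1-q)}}{\sqrt{96T}}\,dq\ge\frac c{\sqrt T}.
\]
Averaging the regret over $\theta\in[-\gamma,\gamma]$ gives $R\ge c\sqrt T/\gamma\ge cT^{3/4}$.

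\emph{The term $\sqrt{T\log K}$.}
For $K\le3$ it is covered by the first bound. For $K\ge4$, put $\gamma=\frac1{100}\min\{1,\sqrt{(\log K)/T}\}$. Give a uniformly chosen action the law $f_{0,-\gamma}$ and the others $f_{0,0}$. By Fano's inequality, $\pi_t$ is the chosen action with probability at most $(96T\gamma^2+\log2)/\log K\le\frac34$. Thus $R\ge\gamma T/4$.

\emph{The term $\sqrt{KT\log(2+T/K)}$, under bandit feedback.}
Put $u=\min\{1,K/T\}$ and $\gamma=\frac1{100}\sqrt{u\log(e/u)}\le\frac1{100}$. It suffices to show $R\ge c\gamma T$, so we may again assume $R\le\gamma T/16$.

In $\F$, give action 1 the law $f_{\Delta,0}$ and the others $f_{0,\gamma}$. Some action $k\ge2$ is played at most $T/(K-1)\le2/u$ times in expectation. Obtain $\F'$ by changing its law to $f_{0,-\gamma}$. By the chain rule, the divergence from the law of the history under $\F$ to that under $\F'$ is at most $768\gamma^2/u\le\frac18\log(e/u)$.

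Action 1 is optimal by a margin $\gamma$ in $\F$ and has gap $\gamma$ in $\F'$. So at least $T/2$ rounds satisfy both $\Pr_\F[\pi_t=1]\ge\frac34$ and $q_t:=\Pr_{\F'}[\pi_t=1]\le\frac14$. For these rounds, data processing gives
\[
\tfrac34\log(1/q_t)-\log2\le\tfrac18\log(e/u),
\]
and therefore $q_t\ge cu^{1/6}\ge c\gamma$. Under $\F'$, each of them has decision variance at least $\frac34\Delta^2q_t\ge c\gamma$.
\end{proof}

The last argument explains the extra logarithm. Overlooking a slightly better action costs a risk-neutral learner only the gap. Here it costs a constant per round, because the runs that overlook the action disagree with the runs that find it.

\section{Risk-Averse Policies}

\subsection{Labels and Schedules}\label{sec:tools}

Both policies attach to each round a \emph{label} $x_t\in[0,1]$, which is the intended mean of that round's reward. The \emph{loss} of a reward $X$ at label $x$ is
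\[
\frac{(X-x)^2+\lambda(1-X)}{1+\lambda}\in[0,1].
\]
Let $\ell_k(x)$ be its expectation under $f_k$, and let $\ell_*=(\MV_*+\lambda)/(1+\lambda)$. The \emph{excess loss} of playing $k$ at label $x$ is
\begin{equation}\label{eq:excess}
\ell_k(x)-\ell_*=\frac{\Gamma_k+(x-\mu_k)^2}{1+\lambda}.
\end{equation}
For deterministic $z_t$ we have $\Var(\mu_{\pi_t})\le2\E(\mu_{\pi_t}-x_t)^2+2\E(x_t-z_t)^2$. Lemma~\ref{lem:decomp} therefore gives
\begin{equation}\label{eq:labels}
R_\pi(T)\le2(1+\lambda)\sum_{t=1}^T\E[\ell_{\pi_t}(x_t)-\ell_*]+2\sum_{t=1}^T\E(x_t-z_t)^2.
\end{equation}
The reference labels $z_t$ may depend on $\F$.

Fix an integer $J\ge1$, and put $M=2^J$ and $\eps=4^{-J}$. Labels are taken from the grid $\X=\{(i-\frac12)/M:1\le i\le M\}$. Let
\[
V(x)=\min_k\ell_k(x),\qquad V_*=\min_{x\in\X}V(x)\le\ell_*+\eps,\qquad g(x)=V(x)-V_*.
\]
The dyadic subintervals of $[0,1]$ arrange $\X$ as the leaves of a binary tree of depth $J$. We identify a node $u$ with its set of leaves, and write $|u|$ for its depth and $u0,u1$ for its children.

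To \emph{schedule} a block of $n$ rounds by a distribution $Q$ on $\X$ means to give its $i$th round the label $Q^{-1}(i/n)$, where $Q^{-1}(s)=\min\{x\in\X:Q([0,x])\ge s\}$. Only labels in the support of $Q$ are used, and label $x$ receives at least $nQ_x-1$ rounds.

\begin{lemma}\label{lem:schedule}
For any distributions $Q$ and $\hat Q$ on $\X$,
\[
\sum_{i=1}^n\bigl(\hat Q^{-1}(i/n)-Q^{-1}(i/n)\bigr)^2\le4+4n\sum_{u}4^{-|u|}\,|\hat Q(u)-Q(u)|.
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix A.
\medskip

Next we convert a vector $v\in\mathbb R^\X$ of estimated losses into a distribution on labels. Let $w(s)=\frac12(1+\sin\frac{\pi s}2)$ on $[-1,1]$, extended by $0$ on the left and by $1$ on the right. For $\kappa>0$ define the soft minimum
\[
\psi_\kappa(a,b)=b-\kappa\int_{-\infty}^{(b-a)/\kappa}w(s)\,ds.
\]
Given an accuracy $\delta\in(0,1]$, put $\kappa_j=\delta/(2(j+1)^2)$. Set $\Psi_x(v)=v_x$ at the leaves and $\Psi_u=\psi_{\kappa_{|u|}}(\Psi_{u0},\Psi_{u1})$ at the other nodes. Let $\Psi$ be the function at the root, and define
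\[
P_x(v)=\frac{\partial\Psi}{\partial v_x}(v),\qquad P(x\mid u)=\frac{\partial\Psi_u}{\partial v_x}(v),\qquad P_u(v)=\sum_{x\in u}P_x(v).
\]
The two partial derivatives of $\psi_\kappa$ are nonnegative and sum to one. So $P(v)$ is a distribution on $\X$, $P(\cdot\mid u)$ is a distribution on $u$, and $P_x=P_u\,P(x\mid u)$ for $x\in u$.

\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[(i)] We have $\min v-\delta\le\Psi(v)\le\min v$. If $v_x>\min v+\delta$, then $P_x(v)=0$. Increasing such coordinates changes neither $\Psi$ nor $P$.
\item[(ii)] For all $v$ and $\xi$, $|P(v+\xi)-P(v)|_\infty\le CJ^3|\xi|_\infty/\delta$.
\item[(iii)] Let $v$ be deterministic and $\xi$ random. Suppose that
\[
\E|\xi|_\infty^2\le\frac{\delta^2\rho}{J^3}
\quad\text{and}\quad
\sqrt{P_u(v)}\;\E\Bigl|\sum_{x\in u}P(x\mid u)\xi_x\Bigr|\le\delta\rho\quad\text{for every node }u.
\]
Then $\E|\Psi(v+\xi)-\Psi(v)|\le C\delta\rho$, and $\E|P_u(v+\xi)-P_u(v)|\le C|u|^3\rho$ for every $u$.
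\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix A.
\medskip

Since $\sum_u4^{-|u|}|u|^3\le\sum_j2^{-j}j^3<\infty$, the hypotheses of (iii) imply
\begin{equation}\label{eq:block}
\sum_{i=1}^n\E(x_i-z_i)^2\le4+Cn\rho
\end{equation}
when $(x_i)$ is scheduled by $P(v+\xi)$ and $(z_i)$ by $P(v)$. The constant depends on neither $K$ nor $J$.

\subsection{The Bandit Setting}

Let $A,B\ge1$ be large constants and $\eps_0$ a small power of $\frac14$. They depend only on $\lambda$ and are fixed in the proofs. Let $\eps=4^{-J}$ be the smallest integer power of $4$ that is at least $T^{-1/4}+\sqrt{(K/T)\log(2+T/K)}$. If $\eps>\eps_0$, the policy always plays action 1, which costs at most $(1+\lambda)T\le Cr_{\rm B}(K,T)$. From now on assume $\eps\le\eps_0$.

The policy runs in stages with accuracies $\delta=1,\frac12,\frac14,\dots,\eps$. Put $L=30\log(1/\eps)$ and $N=N_\delta=T(\eps/\delta)^{3/2}$. By the choice of $\eps$,
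\begin{equation}\label{eq:param}
M=\eps^{-1/2},\qquad KL\le C\eps^2T,\qquad\delta^2N\ge\eps^2T\ge\eps^{-2}.
\end{equation}

The basic subroutine estimates $V(x)$. Its bias may be of order $\delta$, which is far more than the fluctuation we can tolerate. We therefore let the subroutine determine its own sample size from fresh data. Repetitions are then i.i.d.\ and share one deterministic bias, which can be absorbed into the reference labels.

\paragraph{A probe at label $x$ and accuracy $\delta$.}
\begin{enumerate}
\item \emph{Sizing.} For each action $k$, draw rewards $X_1,X_2,\dots$ until the first $n\ge1$ with
\[
\Bigl|\sum_{i\le n}(X_i-x)\Bigr|+n\sqrt\delta\ge\sqrt{Ln}.
\]
Call this time $W_k$. Set $D=N/M+(A/\delta)\sum_kW_k$.
\item \emph{Search.} For $j\ge0$, batch $(k,j)$ consists of $n_j=8^j$ fresh plays of action $k$. Its index $I_{kj}$ is its average loss at label $x$ minus $3b_j$, where $b_j=\sqrt{(L+2j)/n_j}$. Draw batch $(k,0)$ for every $k$. Then repeat the following. Among the drawn batches not yet accepted, accept one of smallest index. If the accepted batches have total size at least $D$, stop. Otherwise draw the next batch of the action just accepted.
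\item \emph{Output.} Weight each accepted batch by its size, reducing the last weight so that the weights sum to $D$. Return $D$ and the weighted average $F$ of the accepted indices.
\end{enumerate}

\begin{lemma}\label{lem:probe}
For a suitable $A$ and all small enough $\eps_0$, the following hold with $m_x=\E D/N$.
\begin{enumerate}
\item[(i)] A probe takes between $D$ and $10D$ rounds. Moreover, $m_x\ge1/M$, $\sum_xm_x\le C$ and $\|D/N-m_x\|_2\le C\eps\sqrt{m_x}$. Halving $\delta$ multiplies $m_x$ by at most $C$, and $m_x\le C/M$ when $\delta=1$.
\item[(ii)] If $g(x)\le28\delta$, then
\[
|\E F-V(x)|\le\delta/2,\qquad\|F-\E F\|_{16}\le C\delta\eps/\sqrt{m_x}.
\]
In this case, with probability at least $1-C\eps^{48}$ the probe is \emph{regular}, meaning that $m_x/2\le D/N\le2m_x$ and its total excess loss is at most $C\delta D$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix B.

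\paragraph{The MV-Sweep policy.}
In each stage, every label $x$ has its own sequence of probes, with outputs $(D_{x,i},F_{x,i})$ for $i=0,1,2,\dots$. A round with label $x$ makes the next play of that sequence, so probes are paused and resumed as the label changes. A stage begins with an active set $S\subseteq\X$ and a distribution $Q$. In the first stage, $S=\X$ and $Q$ is uniform. In the vectors $\check v$ and $\hat v^s$ below, coordinates outside $S$ are set to $20$, which serves as $+\infty$.
\begin{enumerate}
\item Play block $0$, consisting of $\lceil BN\rceil$ rounds scheduled by $Q$.
\item Probe $0$ of each label is its \emph{pilot}. For $x\in S$, put $\hat m_x=D_{x,0}/N$ and $\check v_x=F_{x,0}$. For $0\le s\le J$, put
\[
\theta_s=\frac{2^s}M,\qquad
r_{x,s}=\max\Bigl\{1,\Bigl\lceil\frac{\theta_sP_x(\check v)}{\hat m_x}\Bigr\rceil\Bigr\},\qquad
\hat v^s_x=\frac1{r_{x,s}}\sum_{i=1}^{r_{x,s}}F_{x,i}.
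\]
The vector $\hat v^s$ is computed at the end of block $s$. Note that $r_{x,0}=1$.
\item For $s=1,\dots,J$, play block $s$, consisting of $\lceil B\theta_sN\rceil$ rounds scheduled by $P(\hat v^{s-1})$.
\item Let $\chi_x(y)=w\bigl(11-(y_x-\Psi(y))/\delta\bigr)$. Begin the next stage with
\[
S^+=\{x:\chi_x(\hat v^J)=1\},\qquad Q^+_x\propto P_x(\hat v^J)+\chi_x(\hat v^J)\,\hat m_x.
\]
Both terms are zero outside $S$.
\end{enumerate}
If a required probe is unfinished, the policy plays action 1, with an arbitrary label, in all remaining rounds.

\begin{theorem}\label{thm:bandit}
For all $K\ge2$, $T\ge1$ and $\F$, MV-Sweep satisfies $R_\pi(T)\le C\,r_{\rm B}(K,T)$.
\end{theorem}
\noindent\emph{Proof.} See Appendix C.
\medskip

The policy uses the horizon. Restarting it with doubled horizons removes this requirement, since regret is additive over rounds and $r_{\rm B}(K,2T)\ge\sqrt2\,r_{\rm B}(K,T)$.

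\subsection{The Full Information Setting}

With full information, probes are unnecessary. Play action 1 in round 1. For $n=1,2,4,\dots$, play rounds $n+1,\dots,2n$ as follows. Take the least $J\ge1$ with $\eps=4^{-J}\le n^{-1/4}$, and set $\delta=\eps$. Let $\hat\ell_k(x)$ be the average loss of action $k$ at label $x$ over the first $n$ rounds, and let $\hat v_x=\min_k\hat\ell_k(x)$. Schedule the block by $P(\hat v)$. In a round with label $x$, play an action that minimizes $\hat\ell_k(x)$.

\begin{theorem}\label{thm:full}
For all $K\ge2$, $T\ge1$ and $\F$, this policy satisfies $R_\pi(T)\le C\,r_{\rm F}(K,T)$.
\end{theorem}
\noindent\emph{Proof.} See Appendix D.
\medskip

The number of actions affects the bias of $\hat v_x$, but its variance is $O(1/n)$ for every $K$. This is why $K$ enters the regret only additively.

\section{Conclusion}

Decision variance makes online learning harder but does not prevent it. For bounded rewards we have found the minimax regret, up to constants, for every number of actions and every horizon under both feedback models. We have not optimized the constants or their dependence on $\lambda$. The best distribution-dependent regret that a minimax optimal policy can achieve is left open.

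\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
The function $(\hat Q^{-1}-Q^{-1})^2$ has total variation at most $4$ on $(0,1]$. So the sum is at most $4+n\int_0^1(\hat Q^{-1}-Q^{-1})^2$. On the line, the quantile coupling minimizes the expected squared distance, so any other coupling bounds this integral.

Match as much mass as possible within each leaf, then as much of the remainder as possible within each node of depth $J-1$, and so on up to the root. The mass matched within $u$ is $\min\{Q(u),\hat Q(u)\}$. Hence the two points lie in different nodes of depth $j$ with probability at most $\sum_{|u|=j}|\hat Q(u)-Q(u)|$. If $j$ is the first such depth, their squared distance is at most $4^{1-j}$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The function $\psi_\kappa$ is symmetric and nondecreasing in each argument, with $\partial_a\psi_\kappa=w((b-a)/\kappa)$. It equals $\min\{a,b\}$ when $|a-b|\ge\kappa$. Also, $w'$ is Lipschitz and
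\begin{equation}\label{eq:w}
w'=\tfrac\pi2\sqrt{w(1-w)}.
\end{equation}

(i) Monotonicity gives $\psi_\kappa(a,b)\le\min\{a,b\}$, so $\Psi(v)\le\min v$. If $\partial_a\psi_\kappa(a,b)>0$, then $b>a-\kappa$, and so $\psi_\kappa(a,b)\ge\psi_\kappa(a,a-\kappa)=a-\kappa$. Applying this along the path to a leaf $x$ with $P_x(v)>0$ gives $v_x\le\Psi(v)+\sum_j\kappa_j\le\Psi(v)+\delta$. This proves the first two claims.

For the third, fix a set of coordinates. The vectors in which all these coordinates exceed the minimum by more than $\delta$ form an open set, which is preserved when these coordinates are increased. On it, the partial derivatives of $\Psi$ in these coordinates vanish. So $\Psi$, and hence its gradient, is unchanged by the increase.

(ii) Let $\eta_u=\Psi_u(v+\xi)-\Psi_u(v)$, so that $|\eta_u|\le|\xi|_\infty$. Let $w_u$ and $\hat w_u$ be the values of $w((\Psi_{u1}-\Psi_{u0})/\kappa_{|u|})$ at $v$ and at $v+\xi$. The mass of a node is the product of the branching probabilities above it. Telescoping this product gives
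\begin{equation}\label{eq:telescope}
|P_u(v+\xi)-P_u(v)|\le\sum_{a\supsetneq u}P_a(v)\,|\hat w_a-w_a|,
\end{equation}
where the sum is over the ancestors of $u$. Now use $|\hat w_a-w_a|\le C|\xi|_\infty/\kappa_{|a|}$ and $\sum_{j<J}1/\kappa_j\le2J^3/\delta$.

(iii) Taylor's theorem gives $|\eta_u-w_u\eta_{u0}-(1-w_u)\eta_{u1}|\le C|\xi|_\infty^2/\kappa_{|u|}$. By induction from the leaves,
\[
\Bigl|\eta_u-\sum_{x\in u}P(x\mid u)\xi_x\Bigr|\le CJ^3|\xi|_\infty^2/\delta.
\]
Thus $\sqrt{P_u}\,\E|\eta_u|\le C\delta\rho$ for every $u$, where $P_u=P_u(v)$. The case of the root is the first claim.

Let $a$ have depth $j$. We have $P_a\sqrt{w_a(1-w_a)}\le\min\{\sqrt{P_{a0}},\sqrt{P_{a1}}\}$. By Taylor's theorem and \eqref{eq:w},
\[
P_a|\hat w_a-w_a|\le\frac C{\kappa_j}\Bigl(\sqrt{P_{a0}}\,|\eta_{a0}|+\sqrt{P_{a1}}\,|\eta_{a1}|\Bigr)+\frac C{\kappa_j^2}|\xi|_\infty^2.
\]
The expectation is at most $C(j+1)^2\rho+C(j+1)^4\rho/J^3\le C(j+1)^2\rho$. Substitute this into \eqref{eq:telescope}.
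\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Write $d=\E D=Nm_x$ and $h_k=|\mu_k-x|+\sqrt\delta\in[\sqrt\delta,2]$.

\emph{Step 1: the sizing times.}
Fix $k$, drop it from the notation, and let $S_n=\sum_{i\le n}(X_i-\mu)$. The left side of the stopping rule is within $|S_n|$ of $nh$. We show that $Z=h\sqrt W-\sqrt L$ has Gaussian tails.

Let $z\ge0$ and $n=\lceil(\sqrt L+z)^2/h^2\rceil$. If $W>n$, then $|S_n|\ge z\sqrt n$. Hence $\Pr[Z>z+2]\le2e^{-2z^2}$.

Now suppose $Z\le-z$, where $0\le z\le\sqrt L$. The stopping rule gives $|S_W|\ge\sqrt W(\sqrt L-h\sqrt W)$. If $W\le L/(4h^2)$, then $|S_W|\ge\sqrt{LW}/2$. By a union bound, this has probability at most $(L/\eps)e^{-L/2}\le Ce^{-L/4}\le Ce^{-z^2/4}$. Otherwise $\max_{n\le L/h^2}|S_n|\ge z\sqrt L/(2h)$, which has probability at most $2e^{-z^2/2}$ by Lemma~\ref{lem:conc}(i).

Since $h^2W-L=2\sqrt L\,Z+Z^2$, we obtain
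\begin{equation}\label{eq:W}
\|W_k-L/h_k^2\|_{64}\le C\sqrt L/h_k^2.
\end{equation}

\emph{Step 2: part (i).}
For small $\eps_0$, \eqref{eq:W} shows that $d$ is within a factor $2$ of
\[
\frac NM+\frac{AL}\delta\sum_kh_k^{-2}.
\]
This gives the claim about halving $\delta$. It also gives the claim for $\delta=1$, because then $KL\le C\eps^2T=CN/M$. For each $k$, the sum of $h_k^{-2}$ over $x\in\X$ is at most $2/\delta+2M/\sqrt\delta\le4/\sqrt{\eps\delta}$. So by \eqref{eq:param}, the sum of $d$ over $x$ is at most $2N+CKL\eps^{-1/2}\delta^{-3/2}\le CN$.

By Lemma~\ref{lem:conc}(ii), $\|D-d\|_{64}^2\le C\delta^{-2}L\sum_kh_k^{-4}\le Cd/\delta^2$. Using \eqref{eq:param}, and then $m_x\ge1/M$ with Markov's inequality, we get
\begin{equation}\label{eq:D}
\|D/N-m_x\|_{64}\le C\eps\sqrt{m_x},\qquad\Pr[|D-d|>d/2]\le C\eps^{48}.
\end{equation}
The search takes between $D$ and $K+8D$ rounds, and $K\le\sum_kW_k\le\delta D$. This completes (i).

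\emph{Step 3: an offline version of the search.}
From now on assume $g(x)\le28\delta$. Write $\ell_k=\ell_k(x)$ and $V=V(x)$, and fix $k_0$ with $\ell_{k_0}=V$. Since $W_k\le\lceil L/\delta\rceil$, the variable $D$ has a deterministic upper bound $\bar D$. Generate in advance, independently of $D$, all batches up to a level $j$ with $n_j\ge\bar D$. The search needs no others. For $0<n\le\bar D$, define
\[
\Phi(n)=\frac1n\min\Bigl\{\sum_{k,j}\omega_{kj}I_{kj}:\;0\le\omega_{kj}\le n_j,\;\sum_{k,j}\omega_{kj}=n\Bigr\}.
\]
As a function of the individual losses, $\Phi(d)$ is a minimum of affine functions. Their gradients have squared norm $\sum\omega_{kj}^2/(n_jd^2)\le1/d$. Lemma~\ref{lem:conc}(iii) and \eqref{eq:param} give
\begin{equation}\label{eq:Phi}
\|\Phi(d)-\E\Phi(d)\|_{16}\le C/\sqrt d\le C\delta\eps/\sqrt{m_x}.
\end{equation}

Call a batch \emph{good} if $\ell_k-4b_j\le I_{kj}\le\ell_k-2b_j$, and \emph{bad} otherwise. By Hoeffding's inequality it is bad with probability at most $2\eps^{60}e^{-4j}$. Call an action \emph{clean} if all its batches are good. Since $b_{j+1}\le b_j/2$, the indices of a clean action are nondecreasing in $j$.

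As $K$ may be far larger than any fixed power of $1/\eps$, we cannot assume that all actions are clean. Instead, replace each bad index by an independent draw from the law of that index conditioned on being good. Call the resulting table $\tilde I$, and define $\tilde\Phi$ from it as above. Each entry has the same law whether or not it was replaced. So $\tilde I$, the set of bad batches, and $D$ are mutually independent.

\emph{Step 4: bounds on $\tilde\Phi$.}
Put $\gamma_k=\delta/8+\ell_k-V$. By \eqref{eq:excess} and $V-\ell_*\le29\delta$, we have $h_k^2\le C\gamma_k$. Define
\[
a_{kj}=4b_j\,\I[8b_j\ge\gamma_k],\qquad H=\sum_{k,j}n_ja_{kj}.
\]
If $a_{kj}>0$, then $2^{-j}\sqrt L\ge b_j\ge\eps/64$, and so $j\le CL$. Also $n_jb_j=(L+2j)/b_j$, and $1/b_j$ at least doubles with each level. Therefore
\[
H\le CL\sum_k\gamma_k^{-1}\le CL\sum_kh_k^{-2}\le C\delta d/A,
\]
with constants that do not depend on $A$. Fix $A$ so that $H\le\delta d/16$.

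A good index satisfies $V-I_{kj}\le\delta/8+4b_j-\gamma_k\le\delta/8+a_{kj}$. The good indices of $k_0$ are below $V$. Hence
\begin{equation}\label{eq:bias}
V-\delta/4\le\tilde\Phi(n)\le V\qquad\text{for }d/2\le n\le\bar D.
\end{equation}
The function $n(\tilde\Phi(n)-V)$ is convex and tends to $0$ at $0$. It is nonincreasing, since extra weight can always be placed on $k_0$. By \eqref{eq:bias} at $n=d/2$, its slope beyond $d/2$ lies in $[-\delta/4,0]$. This slope equals $\tilde\Phi(n)-V+n\tilde\Phi'(n)$, so $|\tilde\Phi'(n)|\le\delta/(4n)$ almost everywhere on $[d/2,\bar D]$. Thus
\begin{equation}\label{eq:lip}
|\tilde\Phi(D)-\tilde\Phi(d)|\le\delta|D-d|/d\qquad\text{when }D\ge d/2.
\end{equation}

\emph{Step 5: comparison with the output.}
Let $\beta$ be the total size of the bad batches, so that $\E\beta\le CK\eps^{60}$. Choose minimizing weights for $\tilde\Phi(D)$ as a function of $(\tilde I,D)$, and let $\beta'$ be the weight they put on actions that are not clean. By independence, $\E[\beta'\mid\tilde I,D]\le C\eps^{60}D$. By Markov's inequality and \eqref{eq:D}, the event
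\[
\mathcal G=\{|D-d|\le d/2,\;\;k_0\text{ is clean},\;\;\beta\le\eps^3K,\;\;\beta'\le\eps^3D\}
\]
has probability at least $1-C\eps^{48}$. We work on $\mathcal G$.

Replacing an index changes it by at most $1$. So $|\Phi(n)-\tilde\Phi(n)|\le\beta/n\le\eps^3$ for $n\in\{d,D\}$. The weights used by the search are feasible, so $F\ge\Phi(D)$.

For the other direction, let $\Phi^{\rm cl}(D)$ be the minimum restricted to clean actions. When the search accepts an index, it has already accepted every strictly smaller index of every clean action, because those indices are monotone in $j$. Hence, for every $t\le D$, the index accepted at cumulative weight $t$ is at most the index at cumulative weight $t$ in the sorted list of batches of clean actions. Integrating over $t$ gives $F\le\Phi^{\rm cl}(D)$.

All indices lie in $[-3\sqrt L,1]$. Moving the weight $\beta'$ to $k_0$ therefore shows that $\Phi^{\rm cl}(D)\le\tilde\Phi(D)+C\eps^3\sqrt L$. Since $\eps\sqrt L\le C$, these bounds and \eqref{eq:lip} give, on $\mathcal G$,
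\[
|F-\tilde\Phi(D)|\le C\eps^2,\qquad|F-\Phi(d)|\le C\eps^2+\delta|D-d|/d.
\]
The complement of $\mathcal G$ contributes at most $C\sqrt L\,\eps^3\le C\eps^2$ to the $L^{16}$ norms of $F-V$ and $F-\Phi(d)$. The first inequality and \eqref{eq:bias} now give $|\E F-V|\le\delta/4+C\eps^2\le\delta/2$. The second, together with \eqref{eq:D}, \eqref{eq:Phi} and $\eps^2\le C\delta\eps/\sqrt{m_x}$, gives the stated bound on $\|F-\E F\|_{16}$.

\emph{Step 6: excess loss.}
On $\mathcal G$, every accepted index is at most the pending index of $k_0$, and hence at most $V$. A good accepted batch therefore has $\ell_k-V\le4b_j$. If $\ell_k-V>\delta/8$, this implies $\gamma_k\le8b_j$. So in all cases $\ell_k-V\le\delta/8+a_{kj}$.

Each drawn batch above level $0$ is eight times as large as its predecessor, which was accepted with full weight. The sum of $\ell_k-V$ over all plays of the probe is thus at most
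\[
\sum_kW_k+K+8(\delta D/8+H+\beta)\le C\delta D.
\]
Adding $V-\ell_*\le29\delta$ for each of at most $10D$ plays shows that the probe is regular on $\mathcal G$.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
All block lengths are deterministic, and a stage has at most $4BN$ rounds. The $2J+1$ stages together have between $T$ and $CT$ rounds. The summands in \eqref{eq:labels} are nonnegative, so it suffices to bound both sums, taken over all these rounds, by $C\eps T$.

Give every probe its own independent reward streams. This does not change the law of the process. The outputs of all probes, finished or not, are then defined and independent, and they are identically distributed for a fixed stage and label.

\emph{Step 1: ideal quantities.}
For each stage let $U=\{x:g(x)\le28\delta\}$, a deterministic set. Define \emph{ideal} versions of $\check v,r_{x,s},\hat v^s,S^+$ and $Q^+$ by the formulas of the policy, with $U$ in place of $S$. Below, these symbols denote the ideal versions. Let $v_x=\E F_{x,0}$ on $U$ and $v_x=20$ elsewhere.

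Given the pilots, the numbers $r_{x,s}$ are fixed. The coordinates of $\xi=\hat v^s-v$ are then independent and centered, and they vanish outside $U$. By Lemma~\ref{lem:probe}, conditionally on the pilots,
\begin{equation}\label{eq:xi}
\E\xi_x^2\le\frac{C\delta^2\eps^2}{r_{x,s}m_x},\qquad
\|\xi_x\|_{16}\le C\delta\eps^{3/4},\qquad
\E|\xi|_\infty^2\le CM^{1/8}\delta^2\eps^{3/2}\le\frac{C\delta^2\eps}{J^3}.
\end{equation}
The middle bound also holds, unconditionally, for $\check v_x-v_x$.

Let $\mathcal E$ be the event that, in every stage and for every $x\in U$:
\begin{itemize}
\item the first $\lceil4BM\rceil+1$ probes at $x$ are regular;
\item $\check v_x,\hat v_x^0,\dots,\hat v_x^J$ are all within $\delta\eps^{5/8}$ of $v_x$.
\end{itemize}
Every probe takes at least $N/M$ rounds, so no later probe is ever started. Markov's inequality for sixteenth moments and a union bound give
\[
\Pr[\mathcal E^c]\le CJM^2\eps^{48}+CJ^2M\eps^2\le C\eps.
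\]
So $\mathcal E^c$ contributes at most $C\eps T$ to \eqref{eq:labels}. On $\mathcal E$, Lemma~\ref{lem:tree}(ii) shows that, for small $\eps_0$,
\begin{equation}\label{eq:close}
|P(y)-P(v)|_\infty\le CJ^3\eps^{5/8}\le\frac1{4M}\qquad\text{for }y\in\{\check v,\hat v^0,\dots,\hat v^J\}.
\end{equation}

\emph{Step 2: on $\mathcal E$, the policy follows the ideal schedules.}
We prove this by induction over the stages, together with the following property of the actual inputs of each stage:
\begin{equation}\label{eq:inv}
\{x:g(x)\le14\delta\}\subseteq S\subseteq\operatorname{supp}Q\subseteq U,\qquad Q_x\ge c_0m_x\quad\text{for }x\in S.
\end{equation}
Here $c_0>0$ depends on neither the stage nor $B$. In the first stage, \eqref{eq:inv} holds because $g\le1$ and $m_x\le C/M$. Assume it holds for the current stage.

Each vector $y$ in \eqref{eq:close} is within $\delta$ of $V$ on $U$. By Lemma~\ref{lem:tree}(i),
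\begin{equation}\label{eq:gap}
g(x)-2\delta\le y_x-\min y\le y_x-\Psi(y)\le g(x)+3\delta\qquad\text{for }x\in U.
\end{equation}
Thus every coordinate outside $S$ exceeds $\min y+12\delta$. Raising these coordinates to $20$ changes none of $\Psi$, $P$ and $\chi$. So the actual and ideal quantities give the same counts $r_{x,s}$ on $S$, the same schedules, and the same pair $(S^+,Q^+)$, provided the required probes finish in time.

To check that they do, take $B=\max\{168,41/c_0\}$. A regular probe takes at most $20Nm_x$ rounds, and $Nm_x\ge1$. Block $0$ gives each $x\in S$ at least $Bc_0Nm_x-1\ge40Nm_x$ rounds, which completes probes $0$ and $1$.

Now let $s\ge1$ and suppose $r=r_{x,s}\ge2$. Then $\theta_sP_x(\check v)>\hat m_x\ge1/M$ and $r\le2\theta_sP_x(\check v)/\hat m_x$. By \eqref{eq:close}, $P_x(\hat v^{s-1})\ge P_x(\check v)/2$. So block $s$ gives $x$ at least
\[
B\theta_sNP_x(\check v)/2-1\ge BNrm_x/8-1\ge20Nrm_x
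\]
rounds, which completes all probes up to number $r$.

Finally, $\chi_x(y)=1$ when $y_x-\Psi(y)\le10\delta$, and $\chi_x(y)=P_x(y)=0$ when $y_x-\Psi(y)\ge12\delta$. By \eqref{eq:gap},
\[
\{x:g(x)\le7\delta\}\subseteq S^+\subseteq\operatorname{supp}Q^+\subseteq\{x:g(x)\le14\delta\}.
\]
For $x\in S^+$ we have $Q_x^+\ge\hat m_x/(1+\sum_{x'\in U}\hat m_{x'})\ge cm_x$. Halving $\delta$ multiplies $m_x$ by at most $C$, so \eqref{eq:inv} holds for the next stage.

\emph{Step 3: excess loss.}
On $\mathcal E$, only labels in $U$ are used. A finished probe has excess loss at most $C\delta$ times its length. Each label has at most one unfinished probe in a stage, and these cost at most $C\delta N\sum_xm_x\le C\delta N$ in total. Hence, on $\mathcal E$, the total excess loss is at most
\[
C\sum_\delta\delta N_\delta=CT\eps^{3/2}\sum_\delta\delta^{-1/2}\le C\eps T.
\]

\emph{Step 4: labels in blocks $1,\dots,J$.}
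In these blocks, let the reference labels be scheduled by $P(v)$. Fix a stage. Let $\mathcal E_0\supseteq\mathcal E$ be the event that, in this stage, $m_x/2\le\hat m_x\le2m_x$ and $|\check v_x-v_x|\le\delta\eps^{5/8}$ for all $x\in U$. This event depends only on the pilots. By Step 2, it is enough to bound the squared label errors of the ideal schedules on $\mathcal E_0$.

Condition on pilots in $\mathcal E_0$ and let $\xi=\hat v^s-v$. The bound \eqref{eq:close} holds for $\check v$, so for $x\in U$,
\[
r_{x,s}m_x\ge\max\{1/M,\;\theta_sP_x(\check v)/2\}\ge\theta_sP_x(v)/3.
\]
By independence and \eqref{eq:xi}, every node $u$ satisfies
\[
P_u(v)\,\E\Bigl(\sum_{x\in u}P(x\mid u)\xi_x\Bigr)^2
=\sum_{x\in u}P(x\mid u)\,P_x(v)\,\E\xi_x^2\le C\delta^2\eps^2/\theta_s.
\]
So Lemma~\ref{lem:tree}(iii) applies with $\rho=C\eps/\sqrt{\theta_s}$, for each $0\le s\le J$. By \eqref{eq:block}, for $s<J$ the expected squared label error in block $s+1$ is at most $4+C\eps N\sqrt{\theta_s}$. These bounds sum to at most $4J+C\eps N$.

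\emph{Step 5: labels in block $0$.}
In the first stage these labels are deterministic. In the stage that follows stage $\delta$, let the reference labels be scheduled by $Q^\circ_x\propto P_x(v)+\chi_x(v)m_x$, with all quantities taken from stage $\delta$. Put $\xi=\hat v^J-v$ and $\eta=\Psi(\hat v^J)-\Psi(v)$. For a node $u$, with sums over $x\in u\cap U$,
\[
\sum\bigl(\chi_x(\hat v^J)\hat m_x-\chi_x(v)m_x\bigr)
=\sum\chi_x(v)(\hat m_x-m_x)+\sum\hat m_x\bigl(\chi_x(\hat v^J)-\chi_x(v)\bigr).
\]
The first sum on the right has independent centered terms. By Lemma~\ref{lem:probe}(i), its unconditional $L^2$ norm is at most $C\eps$.

For the second sum, condition on pilots in $\mathcal E_0$. Since $w$ and $w'$ are Lipschitz, there are deterministic numbers $\alpha_x\in[-1,1]$ with
\[
\bigl|\chi_x(\hat v^J)-\chi_x(v)-\alpha_x\xi_x/\delta\bigr|\le C|\eta|/\delta+C|\xi|_\infty^2/\delta^2.
\]
The right side has expectation at most $C\eps$, by Step 4 with $\theta_J=1$ and by \eqref{eq:xi}. Also $\sum\hat m_x\le C$. The linear part $\sum\hat m_x\alpha_x\xi_x/\delta$ is centered, with variance at most $C\sum m_x^2\eps^2/m_x\le C\eps^2$. So the second sum has expected absolute value at most $C\eps$.

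Step 4 also gives $\E|P_u(\hat v^J)-P_u(v)|\le C|u|^3\eps$. The normalizing constants of $Q^+$ and $Q^\circ$ are at least $1$, and their difference is the sum above with $u$ the root. It follows that
\[
\E\bigl[\I[\mathcal E_0]\,|Q^+(u)-Q^\circ(u)|\bigr]\le C(1+|u|^3)\eps.
\]
By Lemma~\ref{lem:schedule}, this block contributes at most $4+C\eps N_{\delta/2}$.

Summing Steps 4 and 5 over the stages bounds the squared label errors on $\mathcal E$ by $CJ^2+C\eps\sum_\delta N_\delta\le C\eps T$, where we used $\eps T\ge\eps^{-3}$. Now \eqref{eq:labels} gives $R_\pi(T)\le C\eps T\le Cr_{\rm B}(K,T)$.
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Consider the block of length $n$, in which $n^{-1/4}/4\le\eps\le n^{-1/4}$. Let $\zeta=\max_{k,x}|\hat\ell_k(x)-\ell_k(x)|$. The loss is a quadratic polynomial in the reward, with coefficients at most $2$ in absolute value. So $\zeta$ is controlled by the $2K$ empirical first and second moments, and Hoeffding's inequality gives $\E\zeta\le C\sqrt{(\log K)/n}$. If label $x$ is used and action $k$ is played, Lemma~\ref{lem:tree}(i) gives
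\[
\ell_k(x)\le\hat v_x+\zeta\le\min\hat v+\eps+\zeta\le\ell_*+2\eps+2\zeta.
\]

Let $v=\E\hat v$ and $\xi=\hat v-v$. Each $\hat v_x$ is a concave, $n^{-1/2}$-Lipschitz function of independent losses. By Lemma~\ref{lem:conc}(iii), $\|\xi_x\|_2\le Cn^{-1/2}\le C\eps^2$. Hence, for every node $u$,
\[
\E\Bigl|\sum_{x\in u}P(x\mid u)\xi_x\Bigr|\le C\eps^2,\qquad
\E|\xi|_\infty^2\le CM\eps^4\le C\eps^3/J^3.
\]
So Lemma~\ref{lem:tree}(iii) applies with $\delta=\eps$ and $\rho=C\eps$. Let the reference labels be scheduled by $P(v)$. By \eqref{eq:labels} and \eqref{eq:block}, the block costs at most $C(n^{3/4}+\sqrt{n\log K})$. Sum over the powers of two $n<T$, and use the trivial bound $1+\lambda$ per round for round 1 and for the cap at $T$.
\end{proof}

\end{document}
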